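# STRONG CONVERGENCE OF A VISCOSITY ITERATION WITH DEPENDENT SUBGAUSSIAN ERRORS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity iteration of Li and Yang for a common solution of a nonexpansive fixed point problem and a cocoercive variational inequality is studied under nonsummable random errors. For jointly subgaussian errors with trace-class covariance bounds, almost sure strong convergence is proved under a condition on the error weights that is already necessary for independent Gaussian errors on the real line. No independence, martingale, or mixing property is assumed. An example in $\ell^2$ shows that the subgaussian moment growth $p^{1/2}$ cannot be replaced by $p^\theta$ for any $\theta>1/2$.

**Keywords.** Viscosity iteration; Variational inequality; Dependent errors; Convex domination; Strong convergence.

## 1. Introduction-Preliminaries

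Problems in signal recovery and learning are often solved by fixed point iterations whose operators are evaluated inexactly, and the errors made at different steps may be strongly dependent. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with nearest point projection $P_C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and *$\xi$-contractive* if it is $\xi$-Lipschitz with $\xi\in(0,1)$. A mapping $A:C\to H$ is *$c$-cocoercive*, where $c>0$, if
$$\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
We write $Fix(T)$ for the fixed point set of $T$, and $Sol(A,C)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

The Mann iteration of a nonexpansive mapping may fail to converge in norm [11]. Halpern [12] obtained norm convergence by adding an anchor, and Moudafi [19] replaced the anchor by a contraction $f$. To approximate a point of $\Omega:=Fix(T)\cap Sol(A,C)\ne\emptyset$, Li and Yang [17] considered the process $x_0\in C$,
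$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\ z_n=P_C(Id-r_nA)w_n,\\ y_n=(1-\beta_n)Tz_n+\beta_nErr_n,\\ x_{n+1}=\gamma_nx_n+(1-\gamma_n)y_n.\end{cases}\tag{1.1}$$
They proved strong convergence to the point $\bar x=P_\Omega f(\bar x)$ when $\{Err_n\}\subset C$ is bounded and $\sum\beta_n<\infty$. They also assumed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $\{\gamma_n\}$ and $\{r_n\}$ stay in compact subsets of $(0,1)$ and $(0,2c)$, and that these three sequences have summable variation. For averaged schemes, it is well understood how to remove the variation conditions [18, 23]. Our subject is the condition on the errors.

Earlier results on inexact iterations of this type are mainly of two kinds. The first kind restricts the norms of the errors, which are required to be summable or negligible against the anchor weights; see [5, 10, 14] and, for random errors, [8, 21]. The second kind allows larger errors by exploiting cancellation, and uses their conditional law given the past. Martingale differences were treated by Koshal, Nedić and Shanbhag [16] for Tikhonov schemes and by Bravo and Cominetti [6] for the Mann iteration. Blaser and Zhang [4] treated Markov noise in a Mann iteration with vanishing steps.

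In this paper, cancellation is obtained from the unconditional joint law of the errors. Theorem 2.1 covers jointly subgaussian errors, and errors that are dominated by martingale differences when tested against even convex functions. Such errors may have long memory or be completely determined by their past. The conditions on the weights are necessary and sufficient for each of these classes, and the theorem contains [17, Theorem 2.1]. Theorem 2.2 shows that the subgaussian moment exponent is optimal. For errors that are themselves martingale differences, standard tools suffice. The step beyond that case is Lemma 1.4, which, to our knowledge, is new.

All random vectors are strongly measurable. The operators, the parameters and $x_0$ are deterministic. A martingale difference sequence $(\eta_n)$ for a filtration $(\mathcal F_n)$ has $\eta_n$ measurable for $\mathcal F_{n+1}$ and $\mathbb E[\eta_n\mid\mathcal F_n]=0$.

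Let $I$ be a finite interval of integers, and let $\zeta=(\zeta_n)_{n\in I}$ be random vectors in $H$. We say that $\zeta$ is *$K$-dominated* by $\eta=(\eta_n)_{n\in I}$, which may be defined on another probability space, if
$$\mathbb E\varphi(\zeta)\le K\,\mathbb E\varphi(\eta)$$
for every continuous, even, convex $\varphi:H^I\to[0,\infty)$. Given $K\ge1$ and numbers $\sigma_n>0$, consider three conditions.

**(G)** There are positive self-adjoint operators $Q_n$ with $\operatorname{tr}Q_n\le\sigma_n^2$ such that
$$\mathbb E\exp\Big(\sum_{n\in I}\langle h_n,\zeta_n\rangle\Big)\le\exp\Big(\frac12\sum_{n\in I}\langle Q_nh_n,h_n\rangle\Big)$$
for all deterministic $h_n\in H$.

**(M)** $\zeta$ is $K$-dominated by a martingale difference sequence with $\mathbb E\|\eta_n\|^2\le\sigma_n^2$.

**(E)** $\zeta$ is $K$-dominated by a martingale difference sequence with $\mathbb E[\exp(\|\eta_n\|^2/\sigma_n^2)\mid\mathcal F_n]\le\exp(1)$.

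By Jensen's inequality, (E) implies (M).

**Remark 1.1.** (a) Let $\vartheta$ be uniform on $[0,2\pi]$, let $v_n$ be unit vectors, and put $\zeta_n=\cos(2^n\vartheta)v_n$. Nonempty products of distinct functions $\cos(2^n\vartheta)$ have mean zero, and $\exp(ty)\le\cosh t+y\sinh t$ for $|y|\le1$. Hence (G) holds with $Q_n=v_n\otimes v_n$, although each error is a function of the preceding one.

(b) Let $\zeta_n=\sum_jc_{nj}g_j$, where the $g_j$ are independent centered Gaussian vectors with covariance $Q$. If the matrix $(c_{nj})$ has norm at most one on $\ell^2$, then (G) holds with $Q_n=Q$. The rows need not be absolutely summable.

(c) Let $\zeta_n=\sum_jd_{n,j}$, where each $(d_{n,j})_n$ is a martingale difference sequence for a filtration of its own. Suppose that $\mathbb E\|d_{n,j}\|^2\le t_j^2$, with $t_j>0$ and $\sigma:=\sum t_j<\infty$. This includes regular stationary sequences satisfying Hannan's condition [13]. Take an independent index $\iota$ with $\mathbb P(\iota=j)=t_j/\sigma$. By Jensen's inequality, (M) holds with $K=1$, $\sigma_n=\sigma$ and $\eta_n=\sigma d_{n,\iota}/t_\iota$.

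We now collect the tools for the proofs. The first two lemmas are known.

**Lemma 1.1.** [3, 15]

(a) *If $T:C\to C$ is nonexpansive, then $Fix(T)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.*

(b) *Let $A:C\to H$ be $c$-cocoercive and $0<t<2c$. Then $V_t=P_C(Id-tA)$ is nonexpansive, $Fix(V_t)=Sol(A,C)$, and*
$$\|V_tx-p\|^2\le\|x-p\|^2-\Big(1-\frac t{2c}\Big)\|x-V_tx\|^2,\quad\forall x\in C,\ p\in Sol(A,C).$$
*Moreover, $\|x-V_tx\|$ is nondecreasing in $t$.*

(c) *A Lipschitz mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant.*

For the last assertion of (b), put $u=x-V_sx$ and $v=x-V_tx$. The projection inequalities give $\langle u/s-v/t,u-v\rangle\le0$. Thus $(\|u\|/s-\|v\|/t)(\|u\|-\|v\|)\le0$, which forces $\|u\|\le\|v\|$ when $s\le t$.

**Lemma 1.2.** (Talagrand [24]; see [25, Theorems 8.5.5 and 8.6.1].) *There is a universal constant $K_0$ with the following property. Let $Z$ be a random vector in $\mathbb R^d$ with $\mathbb E\exp\langle h,Z\rangle\le\exp(\|h\|^2/2)$ for all $h$, and let $g$ be a standard Gaussian vector. If $B\subset\mathbb R^d$ is nonempty, bounded and symmetric, and $\varrho=\sup_{h\in B}\|h\|$, then*
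$$\mathbb P\Big(\sup_{h\in B}\langle h,Z\rangle>K_0\big(\mathbb E\sup_{h\in B}\langle h,g\rangle+u\varrho\big)\Big)\le2\exp(-u^2),\quad\forall u\ge0.$$

We need the following standard consequence. In its proof, and again later, we use that a standard normal variable $g_1$ satisfies
$$\mathbb P(|g_1|>u)\ge c_0\exp(-u^2),\quad\forall u\ge0,\tag{1.2}$$
with a universal $c_0>0$.

**Lemma 1.3.** *There is a universal constant $K_1$ such that* (G) *implies* (E), *with $K=K_1$ and with $2K_1\sigma_n$ in place of $\sigma_n$.*

*Proof.* Let $Z$ and $g$ be as in Lemma 1.2, and let $S\subset\mathbb R^d$ be closed, convex and symmetric. Put $K_1=\max\{4,2/c_0,3K_0\}$ and $\delta=\mathbb P(g\notin S)$. We claim that
$$\mathbb P(Z\notin K_1S)\le K_1\delta.\tag{1.3}$$
We may assume that $\delta<1/4$ and $S\ne\mathbb R^d$. Then $S$ is a neighborhood of zero, and its polar $B$ is compact, with radius $\varrho>0$. The function $N(x)=\sup_{h\in B}\langle h,x\rangle$ is $\varrho$-Lipschitz, and $S=\{N\le1\}$.

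Since $\delta\ge\mathbb P(\varrho|g_1|>1)$, we have $\varrho\le1$ and $\delta\ge c_0\exp(-1/\varrho^2)$. The variable $N(g)$ has median at most one. Its variance is at most $\varrho^2$ by the Gaussian Poincaré inequality, so $\mathbb EN(g)\le2$. Lemma 1.2 with $u=1/\varrho$ gives (1.3). Applying (1.3) to the sublevel sets of $\varphi(K_1\cdot)$ and integrating, we obtain
$$\mathbb E\varphi(Z)\le K_1\mathbb E\varphi(K_1g)\tag{1.4}$$
for every continuous, even, convex $\varphi\ge0$.

Now assume (G), and let $g=(g_n)_{n\in I}$ consist of independent centered Gaussian vectors with covariances $Q_n$. Let $P_j$ project $H^I$ onto the span of the first $j$ eigenvectors of $Q=\bigoplus Q_n$ with positive eigenvalues (all of them if there are fewer than $j$). By (G), $\zeta$ is almost surely orthogonal to $\ker Q$, so $P_j\zeta\to\zeta$. Fatou's lemma, (1.4) for $Z=Q^{-1/2}P_j\zeta$, and Jensen's inequality yield
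$$\mathbb E\varphi(\zeta)\le K_1\liminf_j\mathbb E\varphi(K_1P_jg)\le K_1\mathbb E\varphi(K_1g).$$
Finally, if $q_i$ are the eigenvalues of $Q_n$, then
$$\mathbb E\exp\frac{\|g_n\|^2}{4\sigma_n^2}=\prod_i\Big(1-\frac{q_i}{2\sigma_n^2}\Big)^{-1/2}\le\exp(1/2).\qquad\square$$

In the next two lemmas, $G_0,\dots,G_{N-1}:H\to H$ are arbitrary nonexpansive mappings and $u\in H$ is fixed. For an input $e=(e_0,\dots,e_{N-1})\in H^N$, put
$$u_0(e)=u,\qquad u_{n+1}(e)=G_nu_n(e)+e_n,\qquad\Delta(e)=\max_{0\le n\le N}\|u_n(e)-u_n(0)\|.$$
Also put
$$D_n(e)=G_nu_n(e)-G_nu_n(0),\qquad\psi_m(e)=\sum_{n<m}\langle2D_n(e)+e_n,e_n\rangle,\qquad\psi^*=\max_{0\le m\le N}\psi_m.$$

The deviation $\Delta$ need not be convex, but its square has a useful convex majorant. The proof combines three classical ideas: incremental passivity from systems theory [9], the two-sided inequality available for odd operators (cf. [2]), and averaging over the graph of a monotone operator, as in the transportation formula [7].

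**Lemma 1.4.** *One has $\psi_m(e)\ge\|u_m(e)-u_m(0)\|^2$ for $0\le m\le N$. Moreover, there is a continuous, even, convex function $\Phi$ on $H^N$ such that*
$$\Delta(e)^2\le\Phi(e)\le\frac32\big(\psi^*(2e)+\psi^*(-2e)\big),\quad\forall e\in H^N.\tag{1.5}$$

*Proof.* Put $X(e)=(2D_n(e)+e_n)_n$ and $\langle a,b\rangle_m=\sum_{n<m}\langle a_n,b_n\rangle$. Expanding squares and using nonexpansiveness, we get
$$\begin{aligned}\langle X(a)-X(b),a-b\rangle_m&=\sum_{n<m}\big(\|u_{n+1}(a)-u_{n+1}(b)\|^2-\|G_nu_n(a)-G_nu_n(b)\|^2\big)\\&\ge\|u_m(a)-u_m(b)\|^2.\end{aligned}$$
Since $X(0)=0$, the choice $b=0$ proves the first assertion.

The same inequality shows that the odd mapping $Y(a)=X(a)-X(-a)$ is monotone for $\langle\cdot,\cdot\rangle_m$. Set
$$\Psi_m(a)=\langle Y(a),a\rangle_m=\psi_m(a)+\psi_m(-a).$$
Monotonicity at the two pairs $(a,b)$ and $(a,-b)$ gives
$$\big|\langle Y(a),b\rangle_m+\langle Y(b),a\rangle_m\big|\le\Psi_m(a)+\Psi_m(b).\tag{1.6}$$

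Let $2e=\sum_it_ia^i$ be a finite convex combination. Averaging the upper bound in (1.6) over the pairs $(e,a^i)$ gives
$$2\Psi_m(e)+\sum_it_i\langle Y(a^i),e\rangle_m\le\Psi_m(e)+\sum_it_i\Psi_m(a^i).$$
The lower bound in (1.6) gives
$$\sum_it_i\langle Y(a^i),e\rangle_m=\frac14\sum_{i,j}t_it_j\big(\langle Y(a^i),a^j\rangle_m+\langle Y(a^j),a^i\rangle_m\big)\ge-\frac12\sum_it_i\Psi_m(a^i).$$
Therefore
$$\|u_m(e)-u_m(0)\|^2\le\Psi_m(e)\le\frac32\sum_it_i\Psi_m(a^i).\tag{1.7}$$

Define
$$\Phi(e)=\frac32\inf\sum_it_i\max_m\Psi_m(a^i),$$
where the infimum is over all such representations of $2e$. This function is even and convex. The left inequality in (1.5) follows from (1.7), and the right one from the representation with a single term. Since $\Phi$ is convex and bounded on bounded sets, it is continuous. $\square$

**Lemma 1.5.** *Let $I=\{0,\dots,N-1\}$, $\mu_n\ge0$, $s=\sum_{n\in I}\mu_n^2\sigma_n^2$, and $\mu\zeta=(\mu_n\zeta_n)_{n\in I}$. Under* (M),
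$$\mathbb E\,\Delta(\mu\zeta)^2\le48Ks.$$
*Under* (E), *for every $\varepsilon>0$,*
$$\mathbb P\big(\Delta(\mu\zeta)\ge\varepsilon\big)\le32K\exp\Big(-\frac{\varepsilon^2}{48s}\Big).$$
*Here and below, $\exp(-t/0)=0$ for $t>0$.*

*Proof.* We may assume that $s>0$. Let $e$ be either $2\mu\eta$ or $-2\mu\eta$, and put $R_n=\psi_n(e)^{1/2}$. Lemma 1.4 gives $\|D_n(e)\|\le R_n$. The vector
$$W_n=\big(D_n(e),\,(R_n^2-\|D_n(e)\|^2)^{1/2}\big)\in H\times\mathbb R$$
is $\mathcal F_n$-measurable and satisfies
$$\|W_n\|=R_n,\qquad\|W_n+(e_n,0)\|=R_{n+1}.$$
Thus $(R_n)$ is a nonnegative submartingale, and $\mathbb ER_N^2=\sum\mathbb E\|e_n\|^2\le4s$. Doob's inequality gives $\mathbb E\psi^*(e)\le16s$. By (1.5) and domination,
$$\mathbb E\Delta(\mu\zeta)^2\le\mathbb E\Phi(\mu\zeta)\le K\mathbb E\Phi(\mu\eta)\le48Ks.$$

Under (E), we use the argument of Pinelis [20]. For $t>0$, the Hessian of $v\mapsto\cosh(t\|v\|)$ is at most $t^2\cosh(t\|v\|)Id$. Taylor's formula, whose linear term has conditional mean zero, gives
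$$\mathbb E[\cosh(tR_{n+1})\mid\mathcal F_n]\le\cosh(tR_n)\,\mathbb E\big[\exp(t\|e_n\|)-t\|e_n\|\;\big|\;\mathcal F_n\big].$$
Write $t\|e_n\|=\tau y$, where $\tau=2t\mu_n\sigma_n$ and $y=\|\eta_n\|/\sigma_n$. The last conditional expectation is at most $\exp(\tau^2)$. This follows from (E) and Jensen's inequality, using $\exp(\tau y)-\tau y\le\exp(\tau^2y^2)$ if $\tau\le1$, and $\tau y\le(\tau^2+y^2)/2$ if $\tau>1$.

Hence $\mathbb E\cosh(tR_N)\le\exp(4t^2s)$. Doob's inequality for $\exp(tR_n/2)$ yields
$$\mathbb E\exp\big(t\,\psi^*(e)^{1/2}\big)\le8\exp(4t^2s).$$
The function $y\mapsto\cosh(t\sqrt y)$ is increasing and convex on $[0,\infty)$, so $\cosh(t\sqrt\Phi)$ is even and convex. Since $\Phi(\mu\eta)\le3\max_\pm\psi^*(\pm2\mu\eta)$, domination gives
$$\mathbb E\cosh\big(t\Delta(\mu\zeta)\big)\le K\,\mathbb E\cosh\big(t\,\Phi(\mu\eta)^{1/2}\big)\le16K\exp(12t^2s).$$
Markov's inequality with $t=\varepsilon/(24s)$ completes the proof. $\square$

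## 2. Main Results

For the parameters of (1.1), put
$$a_n=(1-\gamma_n)\alpha_n,\qquad\mu_n=(1-\gamma_n)\beta_n.$$
We assume that
$$\alpha_n,\beta_n\in[0,1],\quad0<\gamma\le\gamma_n\le1,\quad0<r\le r_n\le r'<2c,\quad\alpha_n\to0,\quad\sum_na_n=\infty.\tag{2.1}$$
Let $n_0=0$, and let $n_{k+1}$ be the least integer with $\sum_{n_k\le n<n_{k+1}}a_n\ge1$. The blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$ satisfy $1\le\sum_{n\in I_k}a_n<2$.

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T:C\to C$ be nonexpansive, $A:C\to H$ be $c$-cocoercive, and $f:C\to C$ be $\xi$-contractive. Suppose that $\Omega=Fix(T)\cap Sol(A,C)\ne\emptyset$, and let $\bar x$ be the fixed point of $P_\Omega f$. Let $\{x_n\}$ be generated by (1.1) under (2.1), with random $Err_n\in C$ such that*
$$Err_n-Tz_n=b_n+\zeta_n,\qquad B_k:=\sum_{n\in I_k}\mu_n\|b_n\|\to0\ \text{ almost surely}.$$
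*Fix $K\ge1$ and $\sigma_n>0$, and put $s_k=\sum_{n\in I_k}\mu_n^2\sigma_n^2$.*

(i) *If each $(\zeta_n)_{n\in I_k}$ satisfies* (G) *or* (E), *and*
$$\sum_k\exp(-\varepsilon/s_k)<\infty,\quad\forall\varepsilon>0,\tag{2.2}$$
*then $\|x_n-\bar x\|\to0$ almost surely.*

(ii) *If each $(\zeta_n)_{n\in I_k}$ satisfies* (M), *and $\sum_ks_k<\infty$, then $\|x_n-\bar x\|\to0$ almost surely.*

(iii) *If each $(\zeta_n)_{n\in I_k}$ satisfies* (G), (E) *or* (M), *and $s_k\to0$, then $\|x_n-\bar x\|\to0$ in probability. If also $b_n\equiv0$, then $\mathbb E\|x_n-\bar x\|^2\to0$.*

*Conversely, fix any parameters satisfying (2.1) and any $\sigma_n>0$. If the condition on $\{s_k\}$ in one of* (i)–(iii) *fails, then its conclusion fails for $H=C=\mathbb R$, $T=Id$, $A=f=0$, $b_n\equiv0$, and some independent errors of the stated class.*

Condition (2.2) has the form of Prokhorov's criterion for the strong law of large numbers [22]. Nothing is assumed about the dependence between different blocks.

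*Proof.* Write $\lambda_n=1-\gamma_n$, and define
$$G_nx=\gamma_nx+\lambda_nTV_{r_n}\big((1-\alpha_n)x+\alpha_nf(x)\big),\quad x\in C.$$
Extend $G_n$ to $H$ by composing with $P_C$. It has Lipschitz constant at most $1-(1-\xi)a_n$, and
$$x_{n+1}=G_nx_n+\mu_n(b_n+\zeta_n).\tag{2.3}$$

*Step 1. The exact iteration.* Let $u_0=x_0$ and $u_{n+1}=G_nu_n$. We show that $u_n\to\bar x$. This step uses only familiar arguments, and is included to cover the whole range (2.1).

Since $\|G_n\bar x-\bar x\|\le a_n\|f(\bar x)-\bar x\|$, we have
$$\|u_{n+1}-\bar x\|\le\max\Big\{\|u_n-\bar x\|,\frac{\|f(\bar x)-\bar x\|}{1-\xi}\Big\}.$$
So $\{u_n\}$ is bounded. Put $w=(1-\alpha_n)u_n+\alpha_nf(u_n)$ and $z=V_{r_n}w$. Lemma 1.1(b) gives
$$\|u_{n+1}-\bar x\|^2\le\gamma_n\|u_n-\bar x\|^2+\lambda_n\|w-\bar x\|^2-\lambda_n\Big(1-\frac{r'}{2c}\Big)\|w-z\|^2-\gamma\lambda_n\|u_n-Tz\|^2.$$
By the same lemma,
$$\rho_n:=\|u_n-Tu_n\|+\|u_n-V_ru_n\|\le\|u_n-Tz\|+2\|w-z\|+3\|u_n-w\|.$$
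Here $\|u_n-w\|=O(\alpha_n)$. Expanding $\|w-\bar x\|^2$ and using that $f$ is $\xi$-contractive, we find constants $\kappa,M>0$ such that
$$\|u_{n+1}-\bar x\|^2\le\big(1-2(1-\xi)a_n\big)\|u_n-\bar x\|^2+2a_n\langle f(\bar x)-\bar x,u_n-\bar x\rangle+Ma_n\alpha_n-\kappa\lambda_n\rho_n^2.$$

For each $\delta>0$, there is $M_\delta$ such that
$$\langle f(\bar x)-\bar x,u_n-\bar x\rangle\le\delta+M_\delta\rho_n^2,\quad\forall n.$$
Otherwise, along some sequence of indices, $\rho_n\to0$ while the left side exceeds $\delta$. A weak cluster point of those iterates lies in $\Omega$ by Lemma 1.1, which contradicts $\bar x=P_\Omega f(\bar x)$.

For large $n$, we have $2\alpha_nM_\delta\le\kappa$ and $M\alpha_n\le\delta$. Hence
$$\|u_{n+1}-\bar x\|^2\le\big(1-2(1-\xi)a_n\big)\|u_n-\bar x\|^2+3\delta a_n.$$
Since $\sum a_n=\infty$, it follows that $\limsup\|u_n-\bar x\|^2\le3\delta/(2-2\xi)$. As $\delta$ is arbitrary, $u_n\to\bar x$.

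*Step 2. The errors.* On each block, start an auxiliary orbit from the deterministic point $u_{n_k}$:
$$v^k_{n_k}=u_{n_k},\qquad v^k_{n+1}=G_nv^k_n+\mu_n\zeta_n,\quad n\in I_k.$$
Lemma 1.5 applies to $\Delta_k=\max_{n_k\le n\le n_{k+1}}\|v_n^k-u_n\|$.

Put $d_k=\|x_{n_k}-u_{n_k}\|$ and $q=\exp(\xi-1)<1$. The terms $\mu_n\zeta_n$ cancel in $x_{n+1}-v^k_{n+1}$, so (2.3) gives
$$d_{k+1}\le qd_k+B_k+\Delta_k,\qquad\max_{n\in I_k}\|x_n-u_n\|\le d_k+B_k+\Delta_k.$$
Since $d_0=0$,
$$\max_{n\in I_k}\|x_n-u_n\|\le\frac1q\sum_{j=0}^kq^{k-j}B_j+\frac1q\sum_{j=0}^kq^{k-j}\Delta_j.\tag{2.4}$$
The first sum tends to zero almost surely.

The three conditions on $\{s_k\}$ are unchanged when all $\sigma_n$ are multiplied by a positive constant. By Lemma 1.3, it therefore suffices to treat (E) and (M).

In case (i), Lemma 1.5 and (2.2) give $\sum_k\mathbb P(\Delta_k\ge\varepsilon)<\infty$ for every $\varepsilon>0$. In case (ii), Lemma 1.5 gives $\sum_k\mathbb E\Delta_k^2<\infty$. In both cases $\Delta_k\to0$ almost surely, and so does the second sum in (2.4). In case (iii), $\mathbb E\Delta_k^2\to0$, so the second sum tends to zero in $L^2$ by Minkowski's inequality. Together with Step 1, this proves (i)–(iii).

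*Step 3. Necessity.* For the stated data, $\bar x=0$ and
$$x_{n+1}=(1-a_n)x_n+\mu_n\zeta_n.$$
Take independent centered normal $\zeta_n$ of variance $\sigma_n^2/4$. They satisfy (G), (E) and (M). The variables
$$Z_k=x_{n_{k+1}}-x_{n_k}\prod_{n\in I_k}(1-a_n)$$
are independent, centered and normal. For large $k$, we have $a_n\le1/2$ on $I_k$, so the product is at least $\exp(-4)$. Hence $\operatorname{Var}Z_k\ge\exp(-8)s_k/4$.

If $x_n\to0$ in probability, then $Z_k\to0$ in probability, and thus $s_k\to0$. If $x_n\to0$ almost surely, the second Borel–Cantelli lemma gives $\sum_k\mathbb P(|Z_k|>\varepsilon)<\infty$ for every $\varepsilon>0$. By (1.2), this implies (2.2).

For (ii), take independent symmetric $\zeta_n\in\{0,\pm1/\mu_n\}$ with $\mathbb P(\zeta_n\ne0)=\min\{1,\mu_n^2\sigma_n^2\}$, and put $\zeta_n=0$ when $\mu_n=0$. Then (M) holds. If $\sum s_k=\infty$, then almost surely $|x_{n+1}-(1-a_n)x_n|=1$ infinitely often, so $x_n\not\to0$. $\square$

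**Remark 2.1.** The hypotheses of [17, Theorem 2.1] imply (2.1). They also make $\{x_n\}$ bounded, because
$$\|x_{n+1}-\bar x\|\le\max\Big\{\|x_n-\bar x\|,\frac{\|f(\bar x)-\bar x\|}{1-\xi}\Big\}+\beta_n\|Err_n-\bar x\|.$$
That theorem is therefore contained in (ii), with $\zeta_n=0$, $\sigma_n=1$ and $b_n=Err_n-Tz_n$.

Let $\{\mathbf e_n\}_{n\ge0}$ be the standard basis of $\ell^2$, and let $\epsilon_n$ be centered random signs. Consider the moment condition
$$\Big\|\sum_nh_n\epsilon_n\Big\|_{L^p}\le3p^\theta\Big(\sum_nh_n^2\Big)^{1/2},\qquad p=2,4,6,\dots,\tag{2.5}$$
for all finitely supported real sequences $(h_n)$. For $\theta=1/2$, it implies that $\zeta_n=\epsilon_n\mathbf e_n$ satisfies (G), with $Q_n$ a fixed multiple of $\mathbf e_n\otimes\mathbf e_n$; see [25, Proposition 2.5.2]. The next theorem shows that no larger exponent suffices, even when $\sum\beta_n^2<\infty$.

**Theorem 2.2.** *Let $\theta>1/2$ and $\frac12<\beta<\frac23-\frac1{12\theta}$. Take $H=C=\ell^2$, $A=f=0$, $x_0=0$, and*
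$$\gamma_n=\tfrac12,\qquad\alpha_n=(n+2)^{-1},\qquad\beta_n=(n+2)^{-\beta}.$$
*There are a nonexpansive mapping $T$ with $Fix(T)=\{0\}$ and pairwise independent centered signs $\epsilon_n$ satisfying (2.5) with the following property. For $Err_n=Tz_n+\epsilon_n\mathbf e_n$, the iterates (1.1) satisfy $\|x_n\|\to\infty$ along a deterministic subsequence, for every outcome.*

*Proof.* With $\mu_n=\beta_n/2$, the iteration reads
$$x_{n+1}=\tfrac12x_n+\tfrac12T\big((1-\alpha_n)x_n\big)+\mu_n\epsilon_n\mathbf e_n.\tag{2.6}$$
We construct $T$ so that it turns the accumulated errors toward the errors still to come.

Put $\nu=1/(2\theta)\in(0,1)$. By the assumption on $\beta$, we can choose $\tau$ with
$$0<\beta-\frac{2+\nu}6<\tau<\frac{1-\nu}3.$$
For a large integer $N$, let $J$ be the largest odd integer not exceeding $N^\tau$, and put
$$L=\lfloor N^{(2+\nu)/3}\rfloor,\qquad\delta=\frac{N^{-\tau}}{\log N},\qquad q=\lceil N^\nu\rceil,\qquad m=\lceil q\log_2N\rceil+1.$$
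As $N\to\infty$,
$$\frac{JL}N\to0,\quad\frac JL\to0,\quad J\delta\to0,\quad\frac{\delta^2L}m\to\infty,\quad N^{-\beta}J\sqrt L\to\infty.\tag{2.7}$$
We first work on the index set $S_N=\{N,\dots,N+JL-1\}$.

*Step 1. The signs.* We use the usual linear construction of signs with limited independence (cf. [1]). Choose $c_n\in\mathbb F_2^m$, $n\in S_N$, independently and uniformly, and put $\chi_n(\omega)=(-1)^{c_n\cdot\omega}$ for $\omega\in\mathbb F_2^m$.

The probability that some nonempty family of at most $q$ of the $c_n$ sums to zero is at most $N^q2^{-m}\le1/2$. For fixed $\omega\ne0$, the $\chi_n(\omega)$ are independent centered signs. By Hoeffding's inequality, the property
$$\Big|\sum_{l=0}^t\chi_{N+iL+l}(\omega)\Big|\le\delta L,\quad\forall\,\omega\ne0,\ 0\le i<J,\ 0\le t<L,\tag{2.8}$$
fails with probability at most $2^{m+1}N\exp(-\delta^2L/2)$, which tends to zero.

For large $N$, we can thus fix the $c_n$ so that (2.8) holds and any $q$ of them are linearly independent. For uniformly distributed $\omega$, the signs $\epsilon_n=\chi_n(\omega)$, $n\in S_N$, are then centered and $q$-wise independent.

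*Step 2. The mapping.* Let $\mathbf v_i$, $i\in\mathbb Z/J\mathbb Z$, be the standard basis of $\mathbb R^J$. Identify $H_N=\operatorname{span}\{\mathbf e_n:n\in S_N\}$ with the functions $g:\{0,\dots,L-1\}\to\mathbb R^J$, so that $\mathbf e_{N+iL+t}$ equals $\mathbf v_i$ at $t$ and zero elsewhere. Put
$$\|g\|_V=|g(L-1)|+\sum_{t=0}^{L-2}|g(t+1)-g(t)|.$$
Let $\Sigma_\omega$ be the isometry of $H_N$ with $\Sigma_\omega\mathbf e_n=\chi_n(\omega)\mathbf e_n$. We claim that
$$|\langle\Sigma_\omega g,\Sigma_{\omega'}h\rangle|\le\delta L\|g\|_V\|h\|_V,\quad\omega\ne\omega'.\tag{2.9}$$
For $g=a1_{[0,t]}$ and $h=b1_{[0,t']}$ with $a,b\in\mathbb R^J$, the bound $\delta L|a||b|$ follows from (2.8) at $\omega+\omega'$ and the Cauchy–Schwarz inequality. Every $g$ is a sum $\sum_ta_t1_{[0,t]}$ with $\sum_t|a_t|=\|g\|_V$, so (2.9) follows.

As $J$ is odd, the shift $\mathbf v_i\mapsto\mathbf v_{i+1}$ has determinant one. Dividing its rotation angles by $L$, we obtain an orthogonal matrix $U$ with
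$$U^L\mathbf v_i=\mathbf v_{i+1},\qquad\|U-Id\|\le\pi/L.$$
Let $U$ act pointwise on $H_N$. Put $M=44$ and $\kappa=8\pi M^2\delta/L$, and consider the cone
$$\mathcal K=\{g\in H_N:\sqrt L\,\|g\|_V\le M\|g\|\}.$$

Let $g,h\in\mathcal K$ and $\omega\ne\omega'$. Once $\delta M^2\le1/2$, (2.9) gives $\|\Sigma_\omega g-\Sigma_{\omega'}h\|^2\ge\|g\|\|h\|$. Moreover, $U$ preserves $\|\cdot\|_V$, and $\|(U^2-Id)g\|_V\le(2\pi/L)\|g\|_V$. Two further applications of (2.9) give
$$\begin{aligned}\|\Sigma_\omega U^2g-\Sigma_{\omega'}U^2h\|^2&\le\|\Sigma_\omega g-\Sigma_{\omega'}h\|^2+\kappa\|g\|\|h\|\\&\le(1+\kappa)\|\Sigma_\omega g-\Sigma_{\omega'}h\|^2.\end{aligned}$$
The resulting bound also holds for $\omega=\omega'$. Hence
$$\Sigma_\omega g\longmapsto(1+\kappa)^{-1}\Sigma_\omega U^2g,\qquad g\in\mathcal K,\ \omega\in\mathbb F_2^m,$$
is well defined and has Lipschitz constant less than one. By Lemma 1.1(c), it extends to a contraction $T_N$ of $H_N$ with $T_N0=0$.

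*Step 3. A growing orbit.* For $N-L\le n\le N+JL$, put
$$\Gamma_n=\frac12\Big(Id+\frac{1-\alpha_n}{1+\kappa}U^2\Big).$$
For $j<n$ in this range, let $\Pi_{j,n}=\Gamma_{n-1}\cdots\Gamma_{j+1}$, an empty product being $Id$. We have $\|\Gamma_n\|\le1$ and, by (2.7),
$$\|\Gamma_n-U\|\le\tfrac12\|Id-U\|^2+\tfrac12(\alpha_n+\kappa)=o\big(1/(JL)\big)$$
uniformly in $n$. Write $\mu=\mu_{N+JL}$. For large $N$, it follows that
$$\|\Pi_{j,n}-U^{n-1-j}\|\le\tfrac12,\qquad\|\Gamma_n-Id\|\le4/L,\qquad\mu\le\mu_j\le2\mu.\tag{2.10}$$

For $N\le n\le N+JL$, define $g_n\in H_N$ by
$$g_n(t)=\sum_{\substack{i\ge-1\\ j:=N+iL+t<n}}\mu_j\Pi_{j,n}\mathbf v_i.$$
The terms with $i=-1$ supply an initial value with $\|g_N\|\le2\mu\sqrt L$, and
$$g_{n+1}=\Gamma_ng_n+\mu_n\mathbf e_n,\quad n\in S_N.\tag{2.11}$$

Let $k=1+\lfloor(n-N)/L\rfloor$. For each $t$, the sum defining $g_n(t)$ has at least $k$ terms, and the unit vector $U^{n-1-j}\mathbf v_i=U^{n-1-N-t}\mathbf v_0$ does not depend on $i$. Taking the inner product with this vector and using (2.10), we get $|g_n(t)|\ge k\mu/2$. Thus
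$$\|g_n\|\ge k\mu\sqrt L/2.\tag{2.12}$$

For fixed $i$, regard the summand as a function of $t$, equal to zero when $j\ge n$. Its $V$-norm is at most $11\mu$. Indeed, its last nonzero value contributes at most $2\mu$, the variation of the decreasing sequence $\mu_j$ at most $\mu$, and the changes in $\Pi_{j,n}$ at most $L\cdot2\mu\cdot4/L$. At most $k+1\le2k$ values of $i$ occur. Hence $\|g_n\|_V\le22k\mu$, and (2.12) shows that $g_n\in\mathcal K$.

By (2.11) and the definition of $T_N$, the vectors $p_n=\Sigma_\omega g_n$ therefore satisfy
$$p_{n+1}=\tfrac12p_n+\tfrac12T_N\big((1-\alpha_n)p_n\big)+\mu_n\chi_n(\omega)\mathbf e_n,\quad n\in S_N.\tag{2.13}$$

*Step 4. Assembly.* Carry out the construction for all sufficiently large powers $N$ of two. The sets $S_N\subset[N,2N)$ are disjoint. Let $T$ be the orthogonal direct sum of the $T_N$ and of the zero mapping on the remaining coordinates. Then $T$ is nonexpansive and $Fix(T)=\{0\}$. Choose the variables $\omega$ independently for different $N$, and use further independent centered signs at the remaining indices. The resulting signs are pairwise independent.

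Let $p$ be even. The sets $S_N$ for which $q<p$ contain at most $2p^{2\theta}$ indices altogether. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt2\,p^\theta\|h\|_{\ell^2}$ to the left side of (2.5). All the other signs are $p$-wise independent, so Khintchine's inequality bounds their contribution by $\sqrt p\,\|h\|_{\ell^2}$. This proves (2.5).

By (2.6), the $H_N$-component of $x_n$ vanishes at $n=N$ and obeys the recursion (2.13) on $S_N$. By nonexpansiveness, its distance from $p_n$ stays at most $\|g_N\|$. From (2.12) and (2.7), we conclude that
$$\|x_{N+JL}\|\ge\|g_{N+JL}\|-\|g_N\|\ge\Big(\frac J2-2\Big)\mu\sqrt L\to\infty.\qquad\square$$

**Remark 2.2.** This failure is a nonlinear effect. Keep the same errors, and let $T$ be any linear nonexpansive mapping. Applying (2.5) to each coordinate of $x_n$ and using Minkowski's inequality, we obtain, for every even $p$,
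$$(\mathbb E\|x_n\|^p)^{1/p}\le3p^\theta\Big(\sum_{j<n}\mu_j^2\prod_{j<i<n}(1-\alpha_i/2)^2\Big)^{1/2}=O(n^{1/2-\beta}).$$
So $x_n\to0$ almost surely, by the Borel–Cantelli lemma. Note also that $\sum\mu_n\epsilon_n\mathbf e_n$ converges in $\ell^2$ for every outcome. Convergence of the weighted error series is therefore not sufficient for convergence of (1.1).

We end with some cases of Theorem 2.1 that are easy to check.

**Corollary 2.1.** *In the setting of Theorem 2.1, $\{x_n\}$ converges strongly to $\bar x$ almost surely in each of the following cases.*

(a) *One of* (G), (E), (M) *holds on each block, $\sigma_n$ is constant, and $\sum\mu_n^2<\infty$.*

(b) (G) *or* (E) *holds on each block, $\sigma_n$ is constant, and $\mu_n^2\log n=o(a_n)$.*

(c) *The $\zeta_n$ are centered and jointly Gaussian, and*
$$\big|\mathbb E\langle h,\zeta_n\rangle\langle h',\zeta_m\rangle\big|\le\frac{\|Q^{1/2}h\|\,\|Q^{1/2}h'\|}{(1+|n-m|)^d},\quad\forall h,h'\in H,\ n,m\ge0,$$
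*for a positive trace-class operator $Q$ and some $d\in(0,1)$. The parameters satisfy $\sup\gamma_n<1$, $\alpha_n=(n+2)^{-\alpha}$ and $\beta_n=(n+2)^{-\beta}$, where $0<\alpha\le1$ and $\beta>\alpha(1-d/2)$.*

*Proof.* Case (a) follows from Lemma 1.3 and Theorem 2.1(ii). In case (b), $n_k\ge k$ gives $s_k=o(1/\log k)$, which implies (2.2).

In case (c), the row sums of the matrix $((1+|n-m|)^{-d})_{n,m\in I_k}$ are at most $M|I_k|^{1-d}$, with $M$ depending only on $d$. Hence (G) holds on $I_k$ with $Q_n=M|I_k|^{1-d}Q$. The bound $\sum_{I_k}a_n<2$ gives first $n_{k+1}=O(n_k)$ and then $|I_k|=O(n_k^\alpha)$. Thus $s_k=O(n_k^{\alpha(2-d)-2\beta})$. The exponent is negative, so (2.2) holds. $\square$

For $\alpha_n=(n+2)^{-\alpha}$ with $0<\alpha\le1$, $\beta_n=(n+2)^{-\beta}$, and constant $\gamma_n\in(0,1)$, case (b) requires only $\beta>\alpha/2$. For arbitrary bounded errors, [17] requires $\beta>1$, and the condition $\beta_n=o(\alpha_n)$ requires $\beta>\alpha$. Case (a) also admits evaluation errors that do not decay at all: one may take $\beta_n=1$, $1-\gamma_n=(n+2)^{-2/3}$ and $\alpha_n=(n+2)^{-1/3}$.
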